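# Private $k$-Means Without the Centers: Optimal and Dimension-Free Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) $k$-means algorithms usually cluster a random projection of the data and then compute a center for each cluster in the original space. We ask how accurately the clusters alone can be released, as a rule that maps every point of $\mathbb R^d$ to one of $k$ labels. For $n$ points in the unit ball, we determine the answer up to polylogarithmic factors. (1) An $(\varepsilon,\delta)$-DP algorithm outputs a linear classifier whose clusters cost at most $\mathrm{OPT}+\tilde O(k/\varepsilon)$, with no multiplicative loss and no dependence on $d$. (2) Under pure DP, the additive error is $\tilde O(k\sqrt d/\varepsilon)$. (3) Both bounds are tight. Each is a factor $\sqrt d$ below what releasing centers requires, even at a constant approximation ratio.

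The algorithms are information-theoretic. They refine a labeling through a sequence of private selections, in which the sensitivity of the score shrinks as fast as the description length of the refinement grows.

## 1 Introduction

Clustering is often applied to personal data, and differential privacy [9] is the standard way to limit what its output reveals about any one person. In private $k$-means, the input consists of $n$ points in the unit ball of $\mathbb R^d$. The usual goal is to output $k$ centers of cost at most $\alpha\cdot\mathrm{OPT}+V$. For a constant ratio $\alpha$, the additive error $V$ is well understood. Under approximate DP it is $\tilde O(k\sqrt d/\varepsilon)$ [5, 8] and $\tilde\Omega(k\sqrt d)$ [21]. Under pure DP it is $\tilde\Theta(kd/\varepsilon)$ [2, 5].

The algorithms of Cohen-Addad, Epasto, Mirrokni, Narayanan and Zhong [6] show where the dimension enters. They project to $O(\log k)$ dimensions, cluster there, and then pull the centers back to $\mathbb R^d$. Before this last step, every point already has a label, and the additive error does not yet involve $d$. Many applications need only the labels, for instance when users are divided into cohorts. This suggests treating the intermediate object as the output.

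A *clustering rule* is a function $f:\mathbb R^d\to[k]$. Its cost is the $k$-means cost of the partition that it induces on the data, with each part served by its own mean. Once $f$ is published, everyone can compute their own label.

> *How close to optimal can a differentially private clustering rule be?*

Projection removes the dimension only by giving up a factor $1+\gamma$, and the additive error then grows with $1/\gamma$. We show that this tradeoff is not inherent.

### 1.1 Other Related Work

Projecting, clustering and lifting is a common design in private clustering [2, 4, 5, 6, 8, 12], supported by the dimension reduction theorem of [19]. These papers analyze the final centers. To our knowledge, the optimal error of a rule has not been studied.

Existing techniques give the following bounds for rules. The polynomial-time algorithms of [6, 8, 12] come within $1+\gamma$ of the best non-private ratio, with additive error $k^{\tilde O(1/\gamma^2)}$. The exponential mechanism [20], run after a projection, gives ratio $1+\gamma$ and error $\tilde O(k/(\gamma^2\varepsilon))$. At ratio 1, either optimizing $\gamma$ or skipping the projection gives error
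$$\tilde O\big(\min\{\,n^{2/3}(k/\varepsilon)^{1/3},\ kd/\varepsilon\,\}\big).$$

We use several ideas from elsewhere. Publishing a solution that each participant decodes locally goes back to [14, 16]. Gaussian noise on a sum has a dimension-free effect on inner products, as exploited in [15, 17]. Localization through shrinking scales is used in private convex optimization [10], and Gaussian priors on linear predictors come from PAC-Bayes margin bounds [18]. Our score is in the spirit of Lipschitz extensions [11]. Prescribing cluster sizes through prices is classical [3].

### 1.2 Our Results

We assume $0<\varepsilon\le\frac12$ and $\delta\le\frac12$. The notation $\tilde O$ hides powers of $\log n$ and $\log(1/\delta)$. *With high probability* means with probability $1-n^{-C}$, for any desired constant $C$. For data in a ball of radius $\Lambda$, all errors scale by $\Lambda^2$.

**Theorem 1.1.** *For $\delta>0$, there is an $(\varepsilon,\delta)$-DP algorithm that outputs a rule of the form $f(x)=\arg\min_j(\langle a_j,x\rangle+b_j)$ such that, with high probability,*
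$$\mathrm{cost}(f)\le \mathrm{OPT}+O\big(k\varepsilon^{-1}\sqrt{\log(1/\delta)}\cdot\log^{11}n\big).$$

**Theorem 1.2.** *There is an $(\varepsilon,0)$-DP algorithm that outputs a rule of the same form such that, with high probability, $\mathrm{cost}(f)\le\mathrm{OPT}+O(k\sqrt d\,\varepsilon^{-1}\log^{11}n)$.*

**Theorem 1.3.** *There are constants $c,C>0$ such that the following holds for even $k\ge2$ and $d\ge C\log k$. Every $(\varepsilon,\delta)$-DP algorithm that outputs a clustering rule has an input of size $\mathrm{poly}(k,d,1/\varepsilon)$ on which, with probability at least $3/4$,*
$$\mathrm{cost}(f)-\mathrm{OPT}=\begin{cases}\Omega(k/\varepsilon)&\text{if }\delta\le c\varepsilon,\\ \Omega(k\sqrt d/\varepsilon)&\text{if }\delta=0.\end{cases}$$

For constant $\varepsilon$, and up to logarithmic factors, the optimal additive errors are therefore as follows.

| | Centers, ratio $O(1)$ (known) | Rule, ratio 1 (this paper) |
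|---|---|---|
| Approximate DP | $k\sqrt d$ | $k$ |
| Pure DP | $kd$ | $k\sqrt d$ |

Our algorithms do not run in polynomial time. This is unavoidable at ratio 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$: repeating every point makes the additive error negligible, and 2-means is NP-hard [1]. The proofs use the squared Euclidean loss, and we leave $k$-median open.

### 1.3 Technical Overview and Roadmap

**Why the direct approaches fall short.** One noisy step of Lloyd's algorithm turns a private labeling into a rule with dimension-free error. However, Lloyd's algorithm finds only local optima. The exponential mechanism optimizes globally, but it pays sensitivity times description length. Describing the inner products of a center with the data to precision $\eta$ takes about $1/\eta^2$ bits. The resulting error $n\eta+k/\eta^2$ is at least $n^{2/3}$.

---

**Overall procedure.**

1. Privately choose the cluster sizes, and start from a fixed labeling with these sizes.
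2. For $\eta=4,2,1,\dots$, turn a labeling in which each point's label is within about $\eta$ of its best into one in which it is within about $\eta/2$.
3. Once $\eta\le1/n$, take one noisy Lloyd step.

---

**Paying for description length with sensitivity.** Suppose that no point can gain more than $\eta$ by switching its label. Then the target centers are within about $\sqrt\eta$ of the current means. Describing displacements of this length to precision $\eta$ takes only about $k/\eta$ bits. If the score has sensitivity $\eta$, the exponential mechanism therefore loses about $k$, whatever the value of $\eta$.

Two obstacles remain. First, a point also affects the score by moving the mean of its cluster, and this effect can be as large as $\sqrt\eta$. We remove the means from the score. In their place we allow any *phantom means* that agree with privately released distance estimates, and we show that phantom solutions can be converted into real ones.

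Second, a score of sensitivity $\eta$ cannot notice a few points that are mislabeled by much more than $\eta$. We repair these points afterwards, at increasing scales. The sensitivity grows linearly with the scale, while the description length falls quadratically.

Section 3 gives the distance estimates, Section 4 the halving step, Section 5 the full algorithm, and Section 6 the hard instances. Proofs not given there are in the appendices.

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a tuple $(x_1,\dots,x_n)$ of points in the unit ball, with $n$ public. Two datasets are *adjacent* if they differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal X)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal X')\in S)+\delta$ for all adjacent $\mathcal X,\mathcal X'$ and all events $S$.

We use the following standard facts [7].

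- Privacy parameters add under adaptive composition.
- If two datasets differ in $T$ entries, then $\mathbb P(\mathcal A(\mathcal X)\in S)\le e^{\varepsilon T}(\mathbb P(\mathcal A(\mathcal X')\in S)+T\delta)$.
- A statistic of $\ell_2$-sensitivity $\Delta$ becomes $(\varepsilon,\delta)$-DP after adding Gaussian noise of standard deviation $O(\Delta\sqrt{\log(1/\delta)}/\varepsilon)$ to each coordinate.
- A statistic of $\ell_1$-sensitivity $\Delta$ becomes $(\varepsilon,0)$-DP after adding $\mathrm{Lap}(\Delta/\varepsilon)$ to each coordinate.

**Theorem 2.1** (Exponential mechanism [20]). *Let $\mu$ be a public distribution over candidates, and let $q$ be a bounded score of sensitivity $\Delta$. Sampling with density proportional to $e^{-\varepsilon q/(2\Delta)}$ with respect to $\mu$ is $(\varepsilon,0)$-DP. If $\mu(q\le v)\ge e^{-H}$, the sample has score at most $v+2\Delta(H+u)/\varepsilon$ with probability at least $1-e^{-u}$.*

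### 2.2 $k$-Means Clustering

We assume $2\le k\le n$, since otherwise the upper bounds are trivial. For a labeling $\sigma\in[k]^n$, let $n_j(\sigma)$ and $m_j(\sigma)$ be the size and the mean of cluster $j$. An empty cluster has mean $0$. Define
$$\mathrm{cost}(\sigma)=\sum_i\|x_i-m_{\sigma_i}(\sigma)\|^2,\qquad \mathrm{OPT}=\min_\sigma\mathrm{cost}(\sigma),\qquad \mathrm{imb}(\sigma,\tau)=\sum_j|n_j(\sigma)-n_j(\tau)|.$$
The cost of a rule $f$ is the cost of the labeling $(f(x_i))_i$.

A labeling is *local* if $\sigma_i=g(i,x_i)$, where the function $g$ is determined by previously released values. Changing $x_i$ then changes only $\sigma_i$. To output a local labeling means to output $g$.

We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$ and allow centers $\mathcal C=(c_1,\dots,c_k)$ in $\mathbb R^{d+1}$. Write $\ell_{ij}=\|x_i-c_j\|^2$, and let $s_j$ be the square of the last coordinate of $c_j$. Every labeling $\sigma$ satisfies
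$$\sum_i\ell_{i\sigma_i}=\mathrm{cost}(\sigma)+\sum_jn_j(\sigma)\|c_j-m_j(\sigma)\|^2\ \ge\ \mathrm{OPT}+\sum_jn_j(\sigma)s_j.\tag{1}$$

Throughout, we set
$$\kappa=\lceil\log_2n\rceil+6,\qquad L=2500\kappa^3,\qquad\varepsilon_0=\varepsilon/\kappa^2,\qquad\delta_0=\delta/\kappa.$$

## 3 A Preliminary Estimate of Distances

Although a private mean has error that grows with $d$, the distances from the data to that mean can be estimated much more accurately.

**Lemma 3.1.** *Given a local labeling $\sigma$, an $(\varepsilon_0,\delta_0)$-DP algorithm outputs, for each $j$, a number $\xi_j>0$ and a function $\hat\ell_j$ such that $\hat\ell_j(x)-\|x\|^2$ is affine. With high probability,*
$$\big|\hat\ell_j(x_i)-\|x_i-m_j(\sigma)\|^2\big|\le\xi_j\ \text{ for all }i,j,\qquad\sum_jn_j(\sigma)\xi_j\le W.\tag{2}$$
*Here $W=O(k\kappa^3\sqrt{\log(1/\delta)}/\varepsilon)$ if $\delta>0$, and $W=O(k\kappa^3\sqrt d/\varepsilon)$ if $\delta=0$.*

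This is the only place where Theorems 1.1 and 1.2 differ. The proof is in Appendix A.

## 4 Halving the Slack

We measure progress by letting each point pay its cost under a target labeling $\tau$, provided that this saves at most $\eta$ over its current label:
$$\Phi_\eta(\sigma;\mathcal C,\tau)=\sum_i\max\{\ell_{i\tau_i},\ \ell_{i\sigma_i}-\eta\}+\kappa\eta\cdot\mathrm{imb}(\sigma,\tau)-\mathrm{OPT}.$$
Let $\Phi_\eta(\sigma)$ be the minimum over $\mathcal C$ and $\tau$. It is attained with all centers in the unit ball, because projecting onto the ball increases no $\ell_{ij}$. By (1),
$$\Phi_\eta(\sigma;\mathcal C,\tau)\ge\kappa\eta\cdot\mathrm{imb}(\sigma,\tau),\qquad\mathrm{cost}(\sigma)\le\mathrm{OPT}+\Phi_\eta(\sigma)+n\eta.\tag{3}$$

**Theorem 4.1.** *Let $1/n<\eta\le4$, and let $\sigma$ be a local labeling. Algorithm 1 is a composition of one call to Lemma 3.1 and at most $\kappa-2$ mechanisms that are each $(\varepsilon_0,0)$-DP. It outputs a local labeling $\rho$ such that, with high probability,*
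$$\Phi_{\eta/2}(\rho)\le e^{2/\kappa}\,\Phi_\eta(\sigma)+O(\kappa^7W+k\kappa^4/\varepsilon_0).$$

Fix $\sigma$ and $\eta$. Write $n_j=n_j(\sigma)$, $m_j=m_j(\sigma)$ and $R^2=4\kappa\eta$. Let $\hat\ell_j,\xi_j$ be the output of Lemma 3.1 on $\sigma$.

A label $j$ is *active* if $\xi_j\le\eta/L^2$, and *frozen* otherwise. A point $i$ is active or frozen according to its label $\sigma_i$. A labeling is *admissible* if it agrees with $\sigma$ on frozen points and gives active labels to active points. Centers are *admissible* if $\|c_j-m_j\|\le R$ for active $j$ and $c_j=m_j$ for frozen $j$.

**A clipped objective.** Let $[t]_\lambda$ denote $t$ clipped to $[-\lambda,\lambda]$. For admissible $\rho,\tau,\mathcal C$ and $\lambda\ge6\kappa\eta$, define
$$h_i=\max\Big\{\ell_{i\tau_i}-\ell_{i\sigma_i},\ \ [\ell_{i\rho_i}-\ell_{i\sigma_i}]_\lambda-\frac\eta2\Big\},\qquad P=\frac\eta{100}\mathrm{imb}(\sigma,\tau)+\frac{\kappa\eta}2\mathrm{imb}(\rho,\tau),$$
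$$\Psi_\lambda(\rho;\mathcal C,\tau)=\sum_i(\ell_{i\sigma_i}+h_i)+P-\mathrm{OPT}.$$
Frozen points have $h_i=0$. Let $\Psi_\lambda(\rho)$ be the minimum over admissible $\mathcal C$ and $\tau$.

**The score.** A *certificate* for an admissible labeling $\rho$ consists of an admissible labeling $\tau$, a set $I\subseteq[n]$, and vectors $\bar m_j,\bar c_j\in\mathbb R^{d+1}$ for each active $j$. It must satisfy:

- $\|\bar c_j-\bar m_j\|\le R$ for all active $j$;
- $\big|\hat\ell_j(x_i)-\|x_i-\bar m_j\|^2\big|\le\xi_j$ for all $i\in I$ and all active $j$;
- $\tau_i=\sigma_i$ for all $i\notin I$.

Let $\bar h_i$ be $h_i$ computed from the losses $\bar\ell_{ij}=\|x_i-\bar c_j\|^2$, with $\bar h_i=0$ for frozen points. The *value* of the certificate is
$$\sum_{j\text{ active}}n_j\|\bar c_j-\bar m_j\|^2+\sum_{i\in I}\bar h_i+\lambda(n-|I|)+P.$$
The score $q_\lambda(\rho)$ is the infimum of this value over all certificates. The true means do not appear in it.

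To *select at scale $\lambda$* is to run Theorem 2.1 with parameter $\varepsilon_0$ and sensitivity bound $4\lambda$, scoring each candidate by $q_\lambda$ of the labeling that it defines.

**The candidates.** A *predictor* is a tuple of functions
$$p_j(x)=\hat\ell_j(x)-2\langle y_j,x\rangle+b_j\qquad(j\text{ active}).$$
Under the distribution $\mu_\zeta$, all parameters are independent. Each $b_j$ is uniform in $[-26\kappa,26\kappa]$, and $y_j\sim\mathcal N(0,\beta^2I_d)$ with $\beta=\zeta/(4\sqrt{2\ln(4n)})$.

We break near-ties using a price vector $\pi\in\mathbb R^k$. Given a set of labels, point $i$ *picks* the label $j$ in it that maximizes $2^{ik+j}+\pi_j$. Consider the hyperplanes in $\mathbb R^k$ on which some point is indifferent between two labels. Let $\mathcal P$ contain one vector from each open cell of their arrangement. This set does not depend on the data, and $|\mathcal P|\le(nk^2+1)^k$.

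---

**Algorithm 1** Halve$(\sigma,\eta)$. Frozen points keep their labels throughout.

1. Run Lemma 3.1 on $\sigma$, and set $\lambda\leftarrow6\kappa\eta$.
2. **Refine.** A candidate is a pair $(p,\pi)$, with $p\sim\mu_{\eta/20}$ and $\pi$ uniform in $\mathcal P$. It gives an active point $i$ the label that $i$ picks from
$$A_i=\{j\text{ active}:\ p_j(x_i)\le\textstyle\min_{j'}p_{j'}(x_i)+\eta/4\}.$$
Select at scale $\lambda$, and let $\rho$ be the resulting labeling.
3. **While** $\lambda<36\kappa$:
   - **Repair.** A candidate is a predictor $p\sim\mu_{\lambda/10}$. It resets $\rho_i$ to $\sigma_i$ whenever $p_{\rho_i}(x_i)-p_{\sigma_i}(x_i)>3\lambda/4$.
   - Select at scale $2\lambda$, replace $\rho$ by the resulting labeling, and set $\lambda\leftarrow2\lambda$.
4. Return $\rho$.

---

We prove Theorem 4.1 in Appendix B.

## 5 An Optimal Clustering Rule

We now prove Theorems 1.1 and 1.2.

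**Algorithm:** Each vector of $k$ nonnegative integers with sum $n$ defines a labeling that cuts the indices $1,\dots,n$ into consecutive intervals of those lengths. Choose one such labeling $\sigma$ by Theorem 2.1, with the uniform prior, parameter $\varepsilon_0$, and score $\Phi_4(\sigma)+\mathrm{OPT}$.

Starting from $\eta=4$, and while $\eta>1/n$, replace $\sigma$ by Halve$(\sigma,\eta)$ and $\eta$ by $\eta/2$. Finally, run Lemma 3.1 on $\sigma$ and output
$$f(x)=\arg\min_j\big(\hat\ell_j(x)+\xi_j\big).$$
The term $\|x\|^2$ is common to all $j$, so $f$ has the required form.

**Privacy:** With centers in the unit ball, each point contributes a term in $[0,4]$ to the initial score. That score therefore has sensitivity $4$. There are at most $\kappa-4$ calls to Halve. In total we compose at most $\kappa^2$ mechanisms with parameter $\varepsilon_0$, and at most $\kappa$ of them use $\delta_0$. Hence the algorithm is $(\varepsilon,\delta)$-DP.

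**Accuracy:** If $\sigma$ has the cluster sizes of an optimal clustering, then taking $(\mathcal C,\tau)$ to be that clustering shows $\Phi_4(\sigma)=0$. There are at most $(n+1)^k$ candidates, so the initial labeling has $\Phi_4=O(k\kappa/\varepsilon_0)$ with high probability.

The factors $e^{2/\kappa}$ in Theorem 4.1 multiply to at most $e^2$. By (3), the final labeling satisfies
$$\mathrm{cost}(\sigma)\le\mathrm{OPT}+O(\kappa^8W+k\kappa^5/\varepsilon_0).$$
For $j=f(x_i)$, (2) gives
$$\|x_i-m_j(\sigma)\|^2\le\hat\ell_j(x_i)+\xi_j\le\hat\ell_{\sigma_i}(x_i)+\xi_{\sigma_i}\le\|x_i-m_{\sigma_i}(\sigma)\|^2+2\xi_{\sigma_i}.$$
Thus $\mathrm{cost}(f)\le\mathrm{cost}(\sigma)+2W$. Substituting the two values of $W$ proves both theorems. $\square$

## 6 Matching Lower Bounds

Theorem 1.3 rests on an instance with exponentially many optimal clusterings. Take many copies of the points $\pm e_1,\dots,\pm e_D$. Every sign vector $u\in\{\pm1\}^D$ defines an optimal 2-clustering, with centers $\pm u/D$.

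Now add $T$ copies of $u/\sqrt D$. This makes the clustering defined by $u$ better than a typical one by about $T/\sqrt D$. A near-optimal rule must therefore reveal much of $u$. Pure DP forbids this when $T\ll D/\varepsilon$, and approximate DP forbids it when $T\ll1/\varepsilon$.

Appendix C uses $k/2$ distant copies of this instance and shows that moving labels between copies does not help.

## A Estimating Distances: Proof of Lemma 3.1

**Algorithm:** Let $n_j$ and $S_j$ be the size and the sum of cluster $j$. Add independent noise to every coordinate of $(n_j,\|S_j\|,S_j)_{j\le k}$, obtaining $(\tilde n_j,\tilde Q_j,\tilde S_j)_{j\le k}$. Let $E$ be the noise bound given below. If $\tilde n_j\ge2E$, output
$$\hat\ell_j(x)=\|x\|^2-\frac{2\langle\tilde S_j,x\rangle}{\tilde n_j}+\Big(\frac{\tilde Q_j}{\tilde n_j}\Big)^2,\qquad\xi_j=\frac{10E}{\tilde n_j}.$$
Otherwise output $\hat\ell_j(x)=\|x\|^2$ and $\xi_j=3$.

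**Privacy:** Since $\sigma$ is local, the statistic has $\ell_2$-sensitivity at most $3$ and $\ell_1$-sensitivity at most $6\sqrt d$. We use Gaussian noise if $\delta>0$ and Laplace noise if $\delta=0$.

**Accuracy:** Choose $E$ so that, with high probability, it bounds $|\tilde n_j-n_j|$, $|\tilde Q_j-\|S_j\||$ and $|\langle\tilde S_j-S_j,x_i\rangle|$ for all $i,j$.

For Gaussian noise, $E=O(\sqrt{\log n\cdot\log(1/\delta_0)}/\varepsilon_0)$ suffices. For a vector $Z$ of independent $\mathrm{Lap}(b)$ variables and $\|x\|\le1$, we have $\mathbb E\,e^{\langle Z,x\rangle/(2b)}=\prod_r(1-x_r^2/4)^{-1}\le4/3$. So $E=O(\sqrt d\log n/\varepsilon_0)$ suffices for Laplace noise.

Suppose $\tilde n_j\ge2E$. Whenever $|a|\le n_j$ and $|\tilde a-a|\le E$, we have $|\tilde a/\tilde n_j-a/n_j|\le2E/\tilde n_j\le1$. Hence the linear term of $\hat\ell_j(x_i)$ has error at most $4E/\tilde n_j$, and the constant term has error at most $6E/\tilde n_j$. Also $n_j\le\frac32\tilde n_j$, so $n_j\xi_j\le15E$.

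If $\tilde n_j<2E$, the error is at most $3$ and $n_j\xi_j\le9E$. Thus (2) holds with $W=15kE$. $\square$

## B Halving the Slack: Proof of Theorem 4.1

### B.1 Three Auxiliary Lemmas

The first lemma converts a phantom center into a real one. Its error is small unless the real center makes heavy use of the extra coordinate, and by (1) a near-optimal solution cannot do so.

**Lemma B.1.** *Let $x_1,\dots,x_M,m\in\mathbb R^d$ and $\bar m,\bar c\in\mathbb R^{d+1}$. Suppose $\big|\|x_i-m\|^2-\|x_i-\bar m\|^2\big|\le\xi$ for all $i$. Then there is a point $c\in\mathbb R^{d+1}$, with last coordinate $\sqrt s$, such that $\|c-m\|=\|\bar c-\bar m\|$ and*
$$\sum_i\big|\|x_i-c\|^2-\|x_i-\bar c\|^2\big|\le M\big(s/L+(L+1)\xi\big).$$

*Proof.* We may assume $M\ge1$. Put $a_i=x_i-m$, $\bar a_i=x_i-\bar m$, $\bar w=\bar c-\bar m$ and $r=\|\bar w\|$. Since $a_i-a_{i'}=\bar a_i-\bar a_{i'}$, polarization gives $|\langle a_i,a_{i'}\rangle-\langle\bar a_i,\bar a_{i'}\rangle|\le\xi$.

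For $\alpha\in[-1,1]^M$, let $u=\frac1M\sum_i\alpha_ia_i$ and $\bar u=\frac1M\sum_i\alpha_i\bar a_i$. Then $\|\bar u\|^2\le\|u\|^2+\xi$. On the ball $\{w\in\mathbb R^d:\|w\|\le r\}$, consider
$$F(w)=\frac{\|w\|^2}L+\frac2M\sum_i\big|\langle\bar w,\bar a_i\rangle-\langle w,a_i\rangle\big|=\max_\alpha\Big[\frac{\|w\|^2}L+2\langle\bar w,\bar u\rangle-2\langle w,u\rangle\Big].$$

Fix $\alpha$. If $L\|u\|\le r$, take $w=Lu$. The bracket is then at most
$$2r\|\bar u\|-L\|u\|^2\le r^2/L+L\|\bar u\|^2-L\|u\|^2\le r^2/L+L\xi.$$
Otherwise take $w=ru/\|u\|$. The bracket is then at most
$$r^2/L+2r(\|\bar u\|-\|u\|)\le r^2/L+r\xi/\|u\|\le r^2/L+L\xi.$$

The bracket is convex in $w$ and linear in $\alpha$, and both domains are compact and convex. By the minimax theorem, some $w$ has $F(w)\le r^2/L+L\xi$.

Let $s=r^2-\|w\|^2$ and $c=(m+w,\sqrt s)$. Then $\|c-m\|=r$, and
$$\|x_i-c\|^2-\|x_i-\bar c\|^2=\|a_i\|^2-\|\bar a_i\|^2+2\big(\langle\bar w,\bar a_i\rangle-\langle w,a_i\rangle\big).$$
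The average absolute value is at most $\xi+F(w)-\|w\|^2/L\le s/L+(L+1)\xi$. $\square$

**Lemma B.2.** *Assume (2). Let $\mathcal C$ be admissible and let $\eta/20\le\zeta\le8\kappa$. Then $\mu_\zeta$ gives mass at least $e^{-H}$, where $H=O(k\kappa(1+\kappa\eta/\zeta^2))$, to predictors with $|p_j(x_i)-\ell_{ij}|\le\zeta$ for all $i$ and all active $j$.*

*Proof.* Let $w_j$ be the projection of $c_j-m_j$ onto $\mathbb R^d$. Then $\ell_{ij}=\|x_i-m_j\|^2-2\langle w_j,x_i\rangle+b_j^*$, where $|b_j^*|\le2R+R^2\le24\kappa$.

Let $K=\{y:\max_i|\langle y,x_i\rangle|\le\zeta/4\}$. Since $\xi_j\le\zeta/4$, it suffices to have $|b_j-b_j^*|\le\zeta/4$ and $y_j\in w_j+K$. The first event has probability $\zeta/(104\kappa)=e^{-O(\kappa)}$.

A union bound gives $\mathbb P(y_j\in K)\ge\frac12$. Because $K=-K$,
$$\mathbb P(y_j\in w_j+K)=e^{-\|w_j\|^2/(2\beta^2)}\ \mathbb E\big[\mathbf 1_K(y_j)\cosh(\langle y_j,w_j\rangle/\beta^2)\big]\ge\tfrac12e^{-R^2/(2\beta^2)}.$$
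Multiplying over the active labels proves the lemma. $\square$

**Lemma B.3.** *Suppose that each index $i$ in a subset of $[n]$ has a set $A_i\subseteq[k]$ and a label $\tau_i\in A_i$. Then for some $\pi\in\mathcal P$, the labels picked from the sets $A_i$ have the same counts as $\tau$.*

*Proof.* Maximize $\sum_{i,j}2^{ik+j}z_{ij}$ over fractional assignments $z$ that are supported on the sets $A_i$ and have the counts of $\tau$. This transportation polytope has integral vertices, and their objective values are distinct. The optimum is therefore unique and integral.

Strict complementarity [13] gives a dual optimum whose constraint for the pair $(i,j)$ is tight exactly when $z_{ij}=1$. Take the negated dual variables of the count constraints as prices. Each $i$ then strictly prefers its assigned label to the rest of $A_i$. These strict preferences survive a small perturbation of the prices, so they hold throughout some open cell. $\square$

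### B.2 Privacy

Every candidate defines an admissible local labeling. There are at most $1+\lceil\log_2(6/\eta)\rceil\le\kappa-2$ selections. It remains to show that $q_\lambda$ has sensitivity at most $4\lambda$, whatever values were released earlier.

Fix a candidate and change $x_i$. This may change $\sigma_i$ and $\rho_i$, but no other label. Given a certificate for the old dataset, remove $i$ from $I$ and set $\tau_i$ to the new $\sigma_i$. The result is a certificate for the new dataset. Its value changes in three ways:

- The first sum grows by at most $R^2=4\kappa\eta$.
- The term of point $i$ was at least $-\lambda-\eta/2$ and becomes $\lambda$.
- Each imbalance grows by at most $4$, so $P$ grows by at most $\eta/25+2\kappa\eta$.

The total increase is at most $2\lambda+7\kappa\eta\le4\lambda$. The same argument applies in the other direction.

### B.3 Accuracy

Assume from now on that (2) holds. We first show that restricting to admissible solutions costs little.

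**Lemma B.4.** *Some admissible $(\mathcal C,\tau)$ satisfies $\Phi_\eta(\sigma;\mathcal C,\tau)\le(1+1/\kappa)\Phi_\eta(\sigma)+4\kappa L^2W$.*

*Proof.* Start from a minimizer $(\mathcal C,\tau)$, and put $\nu_j=|n_j(\tau)-n_j|$. Let $J$ consist of the labels that are frozen or have $\|c_j-m_j\|>R$. Let $U$ consist of the points with $\tau_i\ne\sigma_i$ for which at least one of these two labels is in $J$. Then $|U|\le\sum_{j\in J}(2n_j+\nu_j)$.

Reset $\tau_i$ to $\sigma_i$ for $i\in U$. The term of each such point grows by at most $\eta$. The labels in $J$ become balanced, and each reset changes at most one count outside $J$. So the imbalance grows by at most $|U|-\sum_{j\in J}\nu_j\le2\sum_{j\in J}n_j$.

For $j\in J$, the center $c_j$ now appears only in the terms of points with $\sigma_i=\tau_i=j$. Move it to $m_j$, which saves $n_j\|c_j-m_j\|^2$. The resulting pair is admissible, and the total increase is at most
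$$\eta\sum_j\nu_j+\sum_{j\in J}n_j\big(4\kappa\eta-\|c_j-m_j\|^2\big).$$
The first term is at most $\Phi_\eta(\sigma)/\kappa$ by (3). An active label in $J$ contributes at most $0$ to the second. A frozen label has $\eta<L^2\xi_j$, so it contributes at most $4\kappa L^2n_j\xi_j$. $\square$

Next we show that the score tracks $\Psi_\lambda$, up to a shift that does not depend on the candidate.

**Lemma B.5.** *Let $B=\mathrm{cost}(\sigma)-\mathrm{OPT}$. Every admissible $\rho$ satisfies*
$$B+q_\lambda(\rho)\ \le\ \Psi_\lambda(\rho)\ \le\ (1+\kappa^{-2})\big(B+q_\lambda(\rho)+12LW\big).$$

*Proof.* An admissible pair $(\mathcal C,\tau)$ gives a certificate with $\bar m_j=m_j$, $\bar c_j=c_j$ and $I=[n]$. By (1), its value is $\Psi_\lambda(\rho;\mathcal C,\tau)-B$. This proves the first inequality.

For the second, take any certificate, of value $v$. For active $j$, let $I_j=\{i\in I:j\in\{\sigma_i,\tau_i,\rho_i\}\}$. The squared distances from these points to $m_j$ and to $\bar m_j$ differ by at most $2\xi_j$. Lemma B.1 gives $c_j$ with $\|c_j-m_j\|=\|\bar c_j-\bar m_j\|$ and
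$$\sum_{i\in I_j}|\ell_{ij}-\bar\ell_{ij}|\le|I_j|\,(s_j/L+4L\xi_j).$$
Set $c_j=m_j$ for frozen $j$. These centers are admissible. Write $\Psi=\Psi_\lambda(\rho;\mathcal C,\tau)$.

For an active point $i\in I$, we have $|h_i-\bar h_i|\le\sum_{j\in\{\sigma_i,\tau_i,\rho_i\}}|\ell_{ij}-\bar\ell_{ij}|$. For $i\notin I$, we have $\tau_i=\sigma_i$ and hence $h_i\le\lambda$. By (1),
$$\Psi\le B+v+\frac1L\sum_j|I_j|s_j+4L\sum_j|I_j|\xi_j,\tag{4}$$
where the sums range over active labels.

We now bound the two error terms using $\Psi$ itself. Since $\ell_{i\sigma_i}+h_i\ge\ell_{i\tau_i}$, applying (1) to $\tau$ gives
$$\Psi\ge\sum_jn_j(\tau)s_j+P\ge0.$$
Let $\theta_j=|n_j-n_j(\tau)|+|n_j(\rho)-n_j(\tau)|$. Then $\sum_j\theta_j\le100P/\eta\le100\Psi/\eta$. Moreover $|I_j|\le n_j+n_j(\tau)+n_j(\rho)$, which is at most $3n_j(\tau)+\theta_j$ and also at most $3n_j+2\theta_j$. Using $s_j\le4\kappa\eta$ and $\xi_j\le\eta/L^2$, we obtain
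$$\sum_j|I_j|s_j\le403\kappa\Psi,\qquad\sum_j|I_j|\xi_j\le3W+200\Psi/L^2.$$
Substituting into (4),
$$\Psi\le B+v+12LW+\frac{1203\kappa}L\Psi\le B+v+12LW+\frac{\Psi}{2\kappa^2}.$$
Rearranging and taking the infimum over certificates finishes the proof. $\square$

Lemma B.5 and Theorem 2.1 have the following consequence. Suppose the candidates with $\Psi_\lambda\le V$ have prior mass at least $e^{-H}$. Then, with high probability, selecting at scale $\lambda$ returns $\rho$ with
$$\Psi_\lambda(\rho)\le(1+\kappa^{-2})V+O\big(LW+\lambda(H+\kappa)/\varepsilon_0\big).\tag{5}$$
It remains to exhibit good candidates in each step.

**The refine step.** Here $\lambda=6\kappa\eta$. Take $(\mathcal C,\tau)$ from Lemma B.4, and any predictor that is accurate for $\mathcal C$ to within $\eta/20$. For an active point $i$, let $\ell_i^*$ be its smallest loss over the active labels. Then:

- a label attaining $\ell_i^*$ lies in $A_i$;
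- every $j\in A_i$ has $\ell_{ij}\le\ell_i^*+0.35\eta$;
- every active $j\notin A_i$ has $\ell_{ij}>\ell_i^*+0.15\eta$.

Obtain $\tau'$ from $\tau$ by moving each active point with $\tau_i\notin A_i$ to a label attaining $\ell_i^*$. By Lemma B.3, some $\pi\in\mathcal P$ produces a labeling $\rho$ with $\mathrm{imb}(\rho,\tau')=0$.

Every point satisfies $\ell_{i\rho_i}-\eta/2\le\ell_{i\tau'_i}$. Since $[t]_\lambda\le\max\{t,-\lambda\}$, the term of point $i$ in $\Psi_\lambda(\rho;\mathcal C,\tau')$ obeys
$$\ell_{i\sigma_i}+h_i\le\max\{\ell_{i\tau_i'},\ \ell_{i\sigma_i}-\lambda\}\le\max\{\ell_{i\tau_i},\ \ell_{i\sigma_i}-\eta\}.$$
For a moved point, the last inequality has slack at least $0.15\eta$. This covers the increase of at most $\eta/50$ that the move causes in $\frac\eta{100}\mathrm{imb}(\sigma,\cdot)$. Hence $\Psi_\lambda(\rho)\le\Phi_\eta(\sigma;\mathcal C,\tau)$.

By Lemma B.2 and the bound on $|\mathcal P|$, these candidates have mass at least $e^{-H}$ with $H=O(k\kappa^2/\eta)$. Thus $\lambda H=O(k\kappa^3)$.

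**A repair step.** Let $(\mathcal C,\tau)$ attain $\Psi_\lambda(\rho)$, and take any predictor that is accurate for $\mathcal C$ to within $\lambda/10$. Let $\rho'$ be the labeling that it defines. Obtain $\tau'$ from $\tau$ by setting $\tau'_i=\sigma_i$ at every point that is reset. Put $t_i=\ell_{i\rho_i}-\ell_{i\sigma_i}$.

If $i$ is not reset, then $t_i\le0.95\lambda$. So $[t_i]_{2\lambda}\le[t_i]_\lambda$, and $h_i$ does not increase.

If $i$ is reset, then $t_i>0.55\lambda$. So $h_i$ falls from at least $0.55\lambda-\eta/2\ge3\kappa\eta$ to $0$. The reset increases $P$ by at most $\eta/50+2\kappa\eta\le3\kappa\eta$.

Hence $\Psi_{2\lambda}(\rho')\le\Psi_\lambda(\rho)$. By Lemma B.2, these candidates have mass at least $e^{-H}$ with
$$\lambda H=O(k\kappa\lambda+k\kappa^2\eta/\lambda)=O(k\kappa^2),$$
because $6\kappa\eta\le\lambda<36\kappa$.

**Conclusion.** Apply Lemma B.4, and then apply (5) to each of the at most $\kappa$ selections. The final $\rho$ and $\lambda$ satisfy
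$$\Psi_\lambda(\rho)\le(1+\kappa^{-2})^\kappa(1+1/\kappa)\,\Phi_\eta(\sigma)+O(\kappa L^2W+k\kappa^4/\varepsilon_0).$$
Admissible centers have $0\le\ell_{ij}\le(2+R)^2\le36\kappa\le\lambda$, so no clipping occurs at the final scale. Therefore $\Psi_\lambda(\rho;\mathcal C,\tau)=\Phi_{\eta/2}(\rho;\mathcal C,\tau)+\frac\eta{100}\mathrm{imb}(\sigma,\tau)$, and $\Phi_{\eta/2}(\rho)\le\Psi_\lambda(\rho)$. This proves Theorem 4.1. $\square$

## C Lower Bounds: Proof of Theorem 1.3

**Instance:** Let $d_0=\lceil\log_2k\rceil$. Take $D=10^5$ for the first bound, padding with unused coordinates. Take $D=d-d_0\ge\max\{10^5,d/2\}$ for the second. Put
$$T=\lfloor D/(10^4\varepsilon)\rfloor,\qquad N=2DT.$$
By a volume argument, there are points $z_1,\dots,z_{k/2}\in\mathbb R^{d_0}$ of norm at most $20$ whose pairwise distances are at least $10$.

Block $b$ contains $N$ copies of each of the $2D$ *background* locations $(z_b,\pm e_r)$. It also contains $T$ *hidden* copies of $(z_b,u_b/\sqrt D)$, where the $u_b\in\{\pm1\}^D$ are independent and uniform. Dividing all points by $21$ places them in the unit ball and changes costs by a constant factor, so we ignore this scaling.

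Define the *gain* of a point to be $1$ minus its squared distance to its center. Measured from $(z_b,0)$, all points of block $b$ are unit vectors. A set of $M$ of them with sum $S$ and a common center therefore gains at most $\|S\|^2/M$, with equality when the center is their mean.

**The optimum:** In each block, put the hidden points together with the $D$ background locations whose signs agree with $u_b$. Put the remaining points in a second cluster. The block then gains
$$N+\frac{(N\sqrt D+T)^2}{ND+T}\ge2N+\frac T{2\sqrt D}.\tag{6}$$

**An arbitrary rule:** Fix a rule $f$, and serve each of its clusters by its mean. Define $a_b\in\{\pm1\}^D$ by letting its $r$th coordinate be $+1$ exactly when $f(z_b,e_r)=f(z_b,e_1)$. This vector depends only on $f$.

A center *belongs* to block $b$ if it is within distance $4$ of $(z_b,0)$. Let $J_b$ be the number of such centers, so that $\sum_bJ_b\le k$. We claim that the gain $G_b$ of block $b$ satisfies
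$$G_b\le\tfrac32J_bN-N+\frac T{\sqrt D}\Big(\frac{2|\langle a_b,u_b\rangle|}D+\frac1{20}\Big).\tag{7}$$

Three observations are needed. A point served by a center that does not belong to its block gains at most $-8$. The hidden points of a block gain at most $T$ in total. Finally, if a center serves $t\ge1$ background locations with sum $a$, their copies gain at most $N\|a\|^2/t\le N$.

If some background location of block $b$ is served from outside, then $G_b\le J_bN+T-8N$, and (7) holds. Otherwise $J_b\ge1$, and there are four cases.

1. $J_b=1$. The background sums to zero, so $G_b\le T\le N/2$.
2. $J_b\ge3$. Then $G_b\le J_bN+T\le\frac32J_bN-N$.
3. $J_b=2$, and some antipodal pair shares a label. That label has $\|a\|^2\le t-2$ with $t\le2D$. So $G_b\le2N-N/D+T\le2N$.
4. $J_b=2$, and every antipodal pair is split. The two labels take $D$ locations each, with sums $\pm a_b$. Whichever center serves the hidden points,
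$$G_b\le N+\frac{N^2D+2NT|\langle a_b,u_b\rangle|/\sqrt D+T^2}{ND}.$$

Each case implies (7). Summing (6) and (7) over the $k/2$ blocks gives
$$\mathrm{cost}(f)-\mathrm{OPT}\ge\frac T{\sqrt D}\sum_b\Big(\frac9{20}-\frac{2|\langle a_b,u_b\rangle|}D\Big).\tag{8}$$

**Privacy:** Replacing $u_b$ in the input by an independent copy changes $T$ entries and makes the output independent of $u_b$. By group privacy and Hoeffding's inequality,
$$\mathbb P\big(|\langle a_b,u_b\rangle|>D/50\big)\le e^{\varepsilon T}\big(2e^{-D/5000}+T\delta\big)\le\frac1{200}.$$
The last inequality holds if $\delta=0$. It also holds if $D=10^5$ and $\delta\le c\varepsilon$ for a small enough constant $c$.

Thus $\mathbb E|\langle a_b,u_b\rangle|/D\le1/40$ for every block. By Markov's inequality, with probability at least $3/4$ the average of $|\langle a_b,u_b\rangle|/D$ over the blocks is at most $1/10$. In that event, (8) gives
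$$\mathrm{cost}(f)-\mathrm{OPT}\ge\frac{kT}{8\sqrt D}=\Omega\big(k\sqrt D/\varepsilon\big).$$
By averaging, this holds with probability at least $3/4$ for some fixed choice of the vectors $u_b$. The two values of $D$ give the two bounds. $\square$
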